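# Testing Good Coordinates of ℓ₁-Regularized PageRank without Reading the Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse algorithms for ℓ₁-regularized personalized PageRank work by discovering the support of the solution, whose volume can be of order $1/\rho$. We determine, up to an arbitrarily small power of the teleportation parameter $\alpha$, how many graph queries it takes to test whether one given vertex is in that support. The graph is undirected and unweighted, there is a single seed, and the test has a relative slack $\varepsilon$ in the penalty $\rho$.

For fixed $\varepsilon,\gamma>0$, a randomized algorithm uses $O(\min\{\rho^{-1},\alpha^{-1-\gamma}\rho^{-1/2}\})$ queries. For $\alpha\le1/3$, every algorithm needs $\Omega(\min\{\rho^{-1},\alpha^{-1}\rho^{-1/2}\})$. The same method estimates a Gittins index of any finite Markov chain, with rewards in $[0,1]$ and discount $1-\alpha$, to fixed additive accuracy from $O(\alpha^{-2-\gamma})$ simulator calls. The exponent 2 is optimal. The constants in the upper bounds grow very quickly as $\varepsilon$ and $\gamma$ decrease.

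## 1. Problem

Let $G$ be a simple undirected graph without isolated vertices. Let $A$ be its adjacency matrix, $d$ its degree vector, and $D=\operatorname{diag}(d)$. For a seed vertex $s$, $\alpha\in(0,1)$ and $\rho\in(0,1]$, the ℓ₁-regularized PageRank problem [FRS+19] is

$$\min_{x\ge0}\ \Big\{g(x)\stackrel{\rm def}{=}\tfrac12\langle x,Qx\rangle-\langle b,x\rangle\Big\},$$

where

$$Q\stackrel{\rm def}{=}\alpha I+\tfrac{1-\alpha}{2}\big(I-D^{-1/2}AD^{-1/2}\big),\qquad b\stackrel{\rm def}{=}\alpha\big(D^{-1/2}e_s-\rho D^{1/2}\mathbb 1\big).$$

Write $x^*(\rho)$ for the minimizer, $\mathcal S^*(\rho)$ for its support, and $z(\rho)\stackrel{\rm def}{=}D^{-1/2}x^*(\rho)$.

Martínez-Rubio, Wirth and Pokutta [MWP23] call the elements of $\mathcal S^*(\rho)$ *good coordinates*. Their algorithms certify a good coordinate by optimizing over those found before it. We ask whether one can test a coordinate without finding the others.

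A *query* returns the degree of a vertex or one entry of its adjacency list. Time is measured with unit-cost arithmetic and sampling. Algorithms must succeed with probability at least $2/3$, and their costs are measured in expectation. Given a vertex $v$ and $\varepsilon\in(0,1/2]$, we consider two tasks.

- **Testing.** Answer yes if $v\in\mathcal S^*((1+\varepsilon)\rho)$, and no if $v\notin\mathcal S^*(\rho)$.
- **Estimation at resolution $\zeta\in[\alpha,1]$.** Return $\hat z$ such that

$$(1-\varepsilon)\,z_v((1+\varepsilon)\rho)-\varepsilon\zeta\rho\ \le\ \hat z\ \le\ (1+\varepsilon)\,z_v(\rho)+\varepsilon\zeta\rho.\tag{1}$$

Section 3 shows that the case $\zeta=\alpha$ solves testing, and that the case $\zeta=1$ gives $|\hat z-z_v(\rho)|\le2\varepsilon(z_v(\rho)+\rho)$.

## 2. Results and comparison

**Theorem 1.** Fix $\varepsilon\in(0,1/2]$ and $\gamma>0$. Estimation at resolution $\zeta$ and testing can be solved with, respectively,

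$$O_{\varepsilon,\gamma}\Big(\min\Big\{\frac1\rho,\ \frac{\zeta^{-\gamma}}{\sqrt{\alpha\zeta\rho}}\Big\}\Big)\qquad\text{and}\qquad O_{\varepsilon,\gamma}\Big(\min\Big\{\frac1\rho,\ \frac{1}{\alpha^{1+\gamma}\sqrt\rho}\Big\}\Big)\quad\text{queries}.$$

**Theorem 2.** Let $\alpha\le1/3$, and let $T\stackrel{\rm def}{=}\min\{1/\rho,\,1/\sqrt{\alpha\zeta\rho}\}$ exceed an absolute constant. Estimation at resolution $\zeta$ needs $\Omega(T)$ queries in the worst case. The same bound with $\zeta=\alpha$ holds for testing.

Thus the threshold for testing lies near $\rho=\alpha^2$. Above it, the worst-case query cost is that of reading the whole support. Below it, the dependence on $1/\rho$ drops to a square root. Estimating a coordinate at $\zeta=1$ and fixed accuracy takes $\Theta(\min\{1/\rho,1/\sqrt{\alpha\rho}\})$ queries, with no logarithmic factors.

The main part of the algorithm does not use symmetry. For a Markov chain $(Y_t)$ started at $v$, with rewards $f$, the Gittins index [Git79] is

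$$\nu(v)\stackrel{\rm def}{=}\sup_{\tau\ge1}\frac{\mathbb E\sum_{t<\tau}(1-\alpha)^tf(Y_t)}{\mathbb E\sum_{t<\tau}(1-\alpha)^t},$$

where $\tau$ ranges over stopping times. A *simulator* can be called at $v$ or at any state it has already returned. It gives that state's reward and an independent transition from it.

**Theorem 3.** Fix $\varepsilon\in(0,1/2]$ and $\gamma>0$. For every finite chain with rewards in $[0,1]$, the index $\nu(v)$ can be estimated to additive error $\varepsilon$ with $O_{\varepsilon,\gamma}(\alpha^{-2-\gamma})$ time and simulator calls. For $\varepsilon<1/16$ and $\alpha\le1/2$, $\Omega(\alpha^{-2})$ calls are necessary.

In the table, $\varepsilon$ and $\gamma$ are fixed. The running time of SSPR is derived in Section 8.

| Method | Output | Cost |
|---|---|---|
| ISTA [FRS+19] | approximate minimizer | $\widetilde O(\alpha^{-1}\rho^{-1})$ time |
| CDPR [MWP23] | exact minimizer | $O(\rho^{-3})$ time, $O(\rho^{-1})$ queries |
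| ASPR [MWP23] | approximate minimizer | $\widetilde O(\alpha^{-1/2}\rho^{-2})$ time |
| [CWY26, Zho26] | approximate minimizer | $\widetilde O(\alpha^{-1/2}\rho^{-1})$ time |
| SSPR, exact preprocessing (**this paper**) | test of one coordinate | $O(\alpha^{-1-\gamma}\rho^{-1/2})$ queries |
| SSPR, inexact preprocessing (**this paper**) | test of one coordinate | $\widetilde O(\alpha^{-5/4-\gamma}\rho^{-1/2})$ time |

**Earlier work.** The acceleration question of Fountoulakis and Yang [FY22] was answered in [CWY26, Zho26]. Li, Xu, Yang and Zhou [LXYZ26] compute a PageRank vector with degree-normalized error $\rho$ in $\rho^{-1-o(1)}$ work, in a model with idealized linear solves. These methods output a whole vector, so their worst-case cost cannot be $o(1/\rho)$.

Sublinear algorithms for one coordinate are known for linear systems [AKP19, KWY25]. For unregularized PageRank, Lofgren, Banerjee and Goel [LBG15] obtain a square-root saving by combining a local computation at the seed with random walks from the target. We use their division of work. The new step is a replacement for the random walk in the nonlinear problem.

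That problem is one of optimal stopping. For payoffs in $[0,1]$ and horizon $H$, Chen and Goldberg [CG18, Corollary 2] reach additive error $\delta$ with $\exp(O(\delta^{-2}))H^{O(1/\delta)}$ simulated paths. Using such an estimate for testing, or for an index, calls for $\delta$ of order at most $\varepsilon\alpha$. Their bound is then exponential in $1/\alpha$. Even the Monte Carlo rate, with $\delta^{-2}$ paths of length $1/\alpha$, would give $\alpha^{-3}$ in Theorem 3.

We also use nested simulation [BG97, KMN02] and the two-coin race [GLR17]. The splitting in Section 4 is a nonlinear analogue of the regular splittings of M-matrices [Var62].

## 3. A stopping game

Let $W$ be a stochastic matrix on a finite set, and let $P\stackrel{\rm def}{=}(1-\alpha)W$. For rewards $f\ge0$ and a *price* $\lambda>0$, let $z^{f,\lambda}$ be the unique solution of

$$z=\big(\alpha(f-\lambda\mathbb 1)+Pz\big)^+.\tag{2}$$

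The right side is a contraction in the maximum norm.

Equation (2) is the Bellman equation of the following game. Before each step the player may quit and receive nothing. A step costs $\alpha\lambda$. With probability $\alpha$, the step ends the game and pays the reward of the current state. Otherwise the state moves according to $W$.

For $W=(I+D^{-1}A)/2$ and $f=D^{-1}e_s$, we have

$$D^{-1/2}\nabla g(D^{1/2}z)=(I-P)z-\alpha(f-\rho\mathbb 1).$$

The optimality conditions for $g$ therefore say that $z(\rho)=z^{f,\rho}$. One step of this walk takes $O(1)$ queries.

For $\lambda\le\lambda'$,

$$0\le z^{f,\lambda}-z^{f,\lambda'}\le(\lambda'-\lambda)\mathbb 1,\qquad\text{and}\qquad z_v^{f,\lambda'}>0\ \Longrightarrow\ z_v^{f,\lambda}\ge\alpha(\lambda'-\lambda).\tag{3}$$

Indeed, every strategy takes at most $1/\alpha$ steps in expectation, and a deterministic strategy of positive value takes at least one.

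The first part of (3) gives the claim about $\zeta=1$ in Section 1. The second part reduces testing to estimation. Apply (1) with $\zeta=\alpha$ and accuracy $\varepsilon_1=\varepsilon/8$. On a no instance, $\hat z\le\varepsilon_1\alpha\rho$. On a yes instance,

$$\hat z\ge\big(7(1-\varepsilon_1)-1\big)\varepsilon_1\alpha\rho>\varepsilon_1\alpha\rho.$$

The next lemma lets a computation at the seed flatten the rewards. It is a form of the monotonicity behind the geometric lemma of [MWP23].

**Lemma 4.** Suppose $y\ge0$, and $f'\stackrel{\rm def}{=}f-(I-P)y/\alpha$ satisfies $f'_i\ge\lambda$ on $\operatorname{supp}(y)$. Then $f'\ge0$ and $z^{f,\lambda}=y+z^{f',\lambda}$.

*Proof.* Outside the support of $y$, we have $f'_i=f_i+(Py)_i/\alpha\ge0$. For $z'=z^{f',\lambda}$,

$$\alpha(f-\lambda\mathbb 1)+P(y+z')=y+\big[\alpha(f'-\lambda\mathbb 1)+Pz'\big].$$

On $\operatorname{supp}(y)$ the bracket is nonnegative, so it equals $z'$. Elsewhere $y$ vanishes and the positive part of the bracket is $z'$. Hence $y+z'$ solves (2). ∎

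In the graph problem, take $y=z(r)$. By (2), $f'\le r\mathbb 1$, with equality on $\mathcal S^*(r)$. So Lemma 4 applies to every $\lambda\le r$. Since $d^\top(I-P)=\alpha d^\top$, we have $\langle d,f'\rangle\le1$, and thus $\sum_{i\in\mathcal S^*(r)}d_i\le1/r$.

CDPR [MWP23] finds the exact minimizer while reading only the seed's degree, the adjacency lists of good coordinates, and the degrees of their neighbors. For $r\le1$, it therefore provides $y$ and $f'$ with $O(1/r)$ queries.

## 4. A geometric lemma

A *block* is a portion of the game made of $N$ consecutive *stages*, of lengths $n_1,\dots,n_N$. Lengths may be zero, and $n_N$ may be infinite. The player may quit only at the start of a stage. A player who is still in the game at the end of the block receives a terminal payoff $Z\ge0$, evaluated at the current state.

Let $\Phi Z$ be the optimal value of the block, as a function of the initial state. It is a maximum of affine functions of $Z$ with nonnegative linear parts, so $\Phi$ is monotone and convex. Stage $i$ has expected cost $c_i=\lambda(1-(1-\alpha)^{n_i})$. Fix a positive number $c\ge\sum_ic_i$.

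Consider the walk of a player who never quits.

- Let $I$ be the number of stages it begins.
- Let $Y_i$ be its state at the start of stage $i\le I$.
- Let $X$ be the payoff it receives, from $f$ or from $Z$, ignoring costs.
- Let $m_i(y)$ be the expected payoff when it starts stage $i$ at $y$.

Inside expectations, we write $m_i$ for $m_i(Y_i)$. For an integer $L\ge1$, define

$$\varphi(m)\stackrel{\rm def}{=}\frac1L\sum_{l=1}^L\frac{m}{m+2^lc},\qquad FZ\stackrel{\rm def}{=}\mathbb E\Big[X\prod_{i\le I}\varphi(m_i)\Big],\qquad BZ\stackrel{\rm def}{=}\Phi Z-FZ.$$

The filter $F$ discards most of any payoff that is reached through a state of small expected payoff. The lemma says that the remainder $B$ is bounded and almost monotone, however large the payoffs are.

**Lemma 5.** Suppose:

- $0\le Z\le Z'$.
- $\beta\stackrel{\rm def}{=}5N^2c/L$ and $\Gamma\stackrel{\rm def}{=}N2^Lc$.

Then:

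1. $FZ\le FZ'$.
2. $BZ\le\Gamma$.
3. $(BZ)^+\le BZ'+\beta$.

*Proof.* The function $\varphi$ is increasing, takes values in $[0,1]$, and satisfies

$$\varphi(c)\le\frac1L,\qquad m(1-\varphi(m))\le2^Lc,\qquad m\varphi'(m)\le\min\Big\{1-\varphi(m),\frac4L\Big\}.\tag{4}$$

For the last bound, set $x_l=m/(2^lc)$. Then $m\varphi'(m)$ is the average of the numbers $x_l/(1+x_l)^2$. Each is at most $1/(1+x_l)$ and at most $\min\{x_l,1/x_l\}$, and these minima sum to at most 4. Below we write $\varphi_i=\varphi(m_i)$.

*Proof of 1.* The payoff $X$ and all the $m_i$ are nondecreasing in $Z$.

*Proof of 2.* We use the identity

$$1-\prod_{i\le I}\varphi_i=\sum_{i\le I}(1-\varphi_i)\prod_{l<i}\varphi_l.\tag{5}$$

Multiply by $X$, and condition the $i$-th term on the history at the start of stage $i$. Since $\Phi Z\le\mathbb EX$, we get

$$BZ\le\mathbb EX-FZ=\mathbb E\sum_{i\le I}m_i(1-\varphi_i)\prod_{l<i}\varphi_l\le\Gamma.\tag{6}$$

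*Proof of 3.* Let the pair $(f,Z)$ move along a coordinatewise nondecreasing line segment of nonnegative pairs. We show that $B$ decreases by at most $\beta$. The segments from $(f,Z)$ to $(f,Z')$ and from $(0,0)$ to $(f,Z')$ then give the claim, because $B$ vanishes at $(0,0)$.

Dots denote derivatives along the segment. Thus $\dot X\ge0$, and $\dot m_i$ is the conditional expectation of $\dot X$ at the start of stage $i$. Let $\mathcal E$ be the event that $m_i\le c$ for some $i\le I$.

Along the segment, $\Phi$ is piecewise linear. An optimal player does not quit where $m_i>c$, since playing to the end of the block has positive value there. At every point of differentiability, therefore,

$$\dot\Phi\ge\mathbb E\big[\dot X\,\mathbf 1_{\mathcal E^c}\big].$$

Now differentiate $F$. In the term where $\varphi_i$ is differentiated, bound the later factors by 1. Conditioning at the start of stage $i$ replaces $X$ by $m_i$, and then allows us to replace $\dot m_i$ by $\dot X$. This gives

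$$\dot F\le\mathbb E[\dot X\,\omega],\qquad\omega\stackrel{\rm def}{=}\prod_{i\le I}\varphi_i+\sum_{i\le I}m_i\varphi'(m_i)\prod_{l<i}\varphi_l.$$

By (4) and (5), $\omega\le1$ always. On $\mathcal E$, we have $\omega\le1/L+4N/L\le5N/L$. Consequently,

$$\dot B\ge-\frac{5N}L\,\mathbb E[\dot X\,\mathbf 1_{\mathcal E}]\ge-\frac{5N}L\,\mathbb E\sum_{i\le I}\dot m_i\,\mathbf 1\{m_i\le c\}.$$

The law of the walk does not change along the segment, and each $m_i(y)$ is nonnegative and nondecreasing. So each of the at most $N$ terms integrates to at most $c$. ∎

## 5. Algorithmic scheme

**Definition.** A *coin for $Z$ with scale $U$* is a randomized procedure that, at any state $y$, returns heads with probability $Z(y)/U$. Its *time* is its largest expected running time over all states.

A single random walk is a coin for unregularized PageRank. We want a coin of almost the same scale and time for the regularized problem.

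The slack in the price lets us restrict quitting to a geometric grid of times. Recursing at each grid time, even with a factor of 2 in work, would lose a factor $\zeta^{-\Theta(1/\varepsilon)}$. We group the grid times into blocks instead. The filter $F$ costs a factor of only $O(N)$ per block. The remainder $B$ is expensive, so we will allow it only a bounded number of times on each chain of recursive calls.

**Lemma 6.** Suppose $Z$ has a coin with scale $U\ge\max\{\|f\|_\infty,\Gamma\}$ and time at most $w$, where $w\ge N+1/\alpha$. Then:

1. $FZ$ has a coin with scale $U$ and time at most $C_0Nw$, for an absolute constant $C_0\ge1$.
2. For every $\eta>0$, some vector $\widetilde B$ with $\|\widetilde B-(BZ)^+\|_\infty\le\eta c$ has a coin with scale $U$ and time at most $C_1w$. Here $C_1\ge1$ depends only on $N,L,\eta$.

*Proof.* Each $m_i$ has a coin with scale $U$ and time $O(w)$. Run the walk from stage $i$. If the game ends at a state $y$, return heads with probability $f(y)/U$. Otherwise flip the coin for $Z$ at the end of the block.

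*Proof of 1.* Flip the coin for $m_1$, recording $Y_1,\dots,Y_I$. On tails, return tails. On heads, run an independent *race* at each $Y_i$, and return heads if all races are won.

A race first draws $l$ uniformly from $\{1,\dots,L\}$. In each round it flips one of two coins, chosen uniformly. The first is the coin for $m_i$ at $Y_i$, and the second has bias $2^lc/U$. The race ends at the first heads, and it is won if that came from the first coin. It is won with probability $\varphi(m_i)$, so the procedure is a coin for $FZ$.

Given $l$, the race lasts $2U/(m_i+2^lc)$ rounds in expectation. Given the history at the start of stage $i$, it is run with probability $m_i/U$. Each stage therefore contributes at most two rounds in expectation. Wald's identity gives the time bound.

*Proof of 2.* Set $R_{N+1}=S_{N+1}=0$ and $P^\infty=0$. Define, coordinatewise,

$$R_i=\min\{m_i,\ c,\ c_i+P^{n_i}R_{i+1}\},\qquad S_i=m_i(1-\varphi(m_i))+\varphi(m_i)\,P^{n_i}S_{i+1}.\tag{7}$$

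The term $c$ in the minimum is redundant, because $\sum_ic_i\le c$. Subtracting the Bellman recursion of the block from the linear recursion for $m_i$ gives $R_1=m_1-\Phi Z$. By (6), $S_1=m_1-FZ$. Hence $BZ=S_1-R_1$.

All $R_i$ and $S_i$ lie in $[0,\Gamma]$. In units of $c$, the right sides of (7) are Lipschitz functions of $\mu_i=m_i/(m_i+c)\in[0,1]$ and of the next-stage expectations. The Lipschitz constants depend only on $N$ and $L$.

We evaluate (7) by nested simulation with an integer parameter $h$. At a state, estimate $m_i$ by $\hat m_i$, the scaled mean of $\lceil hU/c\rceil$ flips. Its variance is at most $cm_i/h$, so

$$\mathbb E|\hat\mu_i-\mu_i|\le\frac{\mathbb E|\hat m_i-m_i|}{m_i+c}\le h^{-1/2}.$$

Estimate the next-stage expectations by simulating the stage $h$ times and averaging independent recursive estimates. A walk that ends during the stage contributes zero.

Let $\Delta_i$ be the largest mean absolute error at stage $i$, in units of $c$. Then $\Delta_{N+1}=0$ and $\Delta_i\le O_{N,L}(\Delta_{i+1}+h^{-1/2})$. For a suitable $h=h(N,L,\eta)$, we obtain an estimate $\hat B$ of $BZ$ with mean absolute error at most $\eta c$. The recursion has at most $Nh^N$ nodes, so its expected time is $O_{N,L,\eta}(wU/c)$.

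The coin returns tails immediately with probability $1-\Gamma/U$. Otherwise it computes $\hat B$, clips it to $[0,\Gamma]$, and returns heads with probability $\hat B/\Gamma$. Since $BZ\le\Gamma$, it has the required accuracy. Since $(\Gamma/U)(U/c)=N2^L$, it has the required time. ∎

## 6. A randomized algorithm: Split Sampling for PageRank (SSPR)

**Theorem 7.** Fix $\varepsilon\in(0,1]$ and $\gamma>0$. Consider any finite chain given by a simulator, with $0\le f\le r\mathbb 1$, $\rho\le r$ and $\zeta\in[\alpha,1]$. There is a coin with scale $O_{\varepsilon,\gamma}(r\zeta^{-\gamma})$ and time $O_{\varepsilon,\gamma}(\alpha^{-1}\zeta^{-\gamma})$ for a vector $Z$ satisfying

$$z^{f,(1+\varepsilon)\rho}-\varepsilon\zeta\rho\,\mathbb 1\ \le\ Z\ \le\ z^{f,\rho}+\varepsilon\zeta\rho\,\mathbb 1.$$

*Proof.* By scaling, assume $\rho=1$. Hidden constants may depend on $\varepsilon$ and $\gamma$.

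**The grid.** Let $\kappa=\varepsilon/6$, and use the price $\lambda=1+2\kappa$. Choose $N$ so large that

$$(1+\kappa)^N\ge2\qquad\text{and}\qquad C_0N+1\le(1+\kappa)^{\gamma N}.\tag{8}$$

Set $\zeta_i=\zeta(1+\kappa)^i$ and $t_i=\lfloor(\zeta_i-\zeta)/\alpha\rfloor$. Let $J\ge1$ be the least integer with $\alpha t_{JN-1}\ge1/\kappa$. Since $\alpha t_i\ge\zeta_i-2$, minimality gives $\zeta_{JN}=O(1)$. By (8),

$$2^J\le(C_0N+1)^J\le(\zeta_{JN}/\zeta)^\gamma=O(\zeta^{-\gamma}).\tag{9}$$

Stages start at the times $t_0,\dots,t_{JN-1}$, and the last stage is infinite. For $0\le j<J$, block $j$ consists of the $N$ stages starting at $t_{jN},\dots,t_{(j+1)N-1}$.

We may take $c=c^{(j)}\stackrel{\rm def}{=}4\zeta_{(j+1)N}$ for block $j$. Indeed, its finite stages cost at most $2\zeta_{(j+1)N}$ in total, and the infinite stage costs $\lambda\le2\zeta_{JN}$. Write $\Phi_j,F_j,B_j,\beta_j,\Gamma_j$ for the objects of Section 4, with the constants

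$$\eta=\frac{\kappa}{8(1+\kappa)^N},\qquad L=\lceil5N^2/\eta\rceil,\qquad K=\lceil N2^L/\eta\rceil.$$

With $e_j\stackrel{\rm def}{=}\kappa\zeta_{jN}$, each of $\beta_j$, $\Gamma_j/K$ and $\eta c^{(j)}$ is at most $e_j/2$.

**The coin.** Let $U_J=\max\{r,\Gamma_{J-1}\}=O(r)$ and $U_j=2U_{j+1}$. For $0\le j\le J$ and $0\le k<K$, define $\texttt{Coin}(j,k)$, with scale $U_j$, as follows.

1. If $j=J$, return tails.
2. Otherwise, with probability $1/2$, flip the coin of Lemma 6.1 for block $j$, built on $\texttt{Coin}(j+1,k)$.
3. With the remaining probability, flip the coin of Lemma 6.2 for block $j$, built on $\texttt{Coin}(j+1,k-1)$. If $k=0$, return tails instead.

SSPR draws $k$ uniformly from $\{0,\dots,K-1\}$ and flips $\texttt{Coin}(0,k)$.

Let $Z_j^k$ be $U_j$ times the probability that $\texttt{Coin}(j,k)$ returns heads. Then

$$Z_j^k=F_jZ_{j+1}^k+\widetilde B_j^k,\tag{10}$$

where $\widetilde B_j^0=0$, and $\|\widetilde B_j^k-(B_jZ_{j+1}^{k-1})^+\|_\infty\le e_j/2$ for $k\ge1$. Put $Z_j=\frac1K\sum_kZ_j^k$. SSPR is a coin for $Z_0$.

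**Scale and time.** By Lemma 6 and backward induction on $j$, the time of $\texttt{Coin}(j,k)$ is at most

$$(C_0N+1)^{J-j}\,C_1^k\,(N+1/\alpha).$$

The inductive step is the identity $C_0N\cdot C_1^k+C_1\cdot C_1^{k-1}=(C_0N+1)C_1^k$. Since $K$ and $C_1$ are constants, (9) gives the claimed time. It also gives $U_0=O(r\zeta^{-\gamma})$.

**Error in one block.** Define $V_J=0$ and $V_j=\Phi_jV_{j+1}+e_j$. We claim that $Z_j^k\le V_j$ for all $k$. If this holds at $j+1$, then (10) and parts 1 and 3 of Lemma 5 give

$$Z_j^k\le F_jV_{j+1}+B_jV_{j+1}+\beta_j+e_j/2\le V_j.$$

This includes $k=0$, because part 3 also gives $B_jV_{j+1}+\beta_j\ge0$.

For a lower bound, sum (10) over $k$. Each term $F_jZ_{j+1}^k$ is matched with $B_jZ_{j+1}^k$, except the one with $k=K-1$. Part 2 of Lemma 5 and the convexity of $\Phi_j$ give

$$Z_j\ \ge\ \frac1K\sum_k\Phi_jZ_{j+1}^k-\frac{\Gamma_j}K-\frac{e_j}2\ \ge\ \Phi_jZ_{j+1}-e_j.$$

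**Charging the errors to the price.** Consider strategies that quit only at grid times. For such a strategy, let $\Pi$ be the reward received and $\sigma$ the number of steps taken. Let $E$ be the sum of $e_j$ over the blocks whose start the player reaches. Unrolling the two recursions gives

$$\sup\mathbb E[\Pi-\lambda\alpha\sigma-E]\ \le\ Z_0\ \le\ \sup\mathbb E[\Pi-\lambda\alpha\sigma+E].$$

If block $j$ is reached, then $\sigma\ge t_{jN}$. As $\alpha\le\zeta$, this implies $\zeta_{jN}\le\alpha\sigma+2\zeta$. The numbers $e_j$ at least double with $j$, so on every path

$$E\le2\kappa\alpha\sigma+4\kappa\zeta.$$

The upper bound $Z_0\le z^{f,1}+4\kappa\zeta$ follows.

For the lower bound, take an optimal unrestricted strategy at price $1+\varepsilon$, with reward $\Pi^*$ and $\sigma^*$ steps. Whenever it quits, continue until the first grid time $t_i\ge\sigma^*$. If there is no such time, never quit. Since $f\ge0$, we have $\Pi\ge\Pi^*$.

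If $i=0$, nothing changes. If $i\ge1$, then $\zeta_{i-1}<\alpha\sigma^*+\zeta$, and so $\alpha t_i\le(1+\kappa)\alpha\sigma^*+\kappa\zeta$. If there is no such grid time, the expected number of extra steps is $1/\alpha\le\kappa t_{JN-1}\le\kappa\sigma^*$. Altogether,

$$\mathbb E[\alpha\sigma]\le(1+\kappa)\,\mathbb E[\alpha\sigma^*]+\kappa\zeta.$$

Using $(1+4\kappa)(1+\kappa)\le1+\varepsilon$ and $1+4\kappa\le2$, we conclude that

$$Z_0\ge\mathbb E\big[\Pi^*-(1+\varepsilon)\alpha\sigma^*\big]-6\kappa\zeta=z^{f,1+\varepsilon}-\varepsilon\zeta.\qquad∎$$

**Corollary 8.** Under the assumptions of Theorem 7, an estimate satisfying (1) for the values $z_v^{f,\cdot}$ can be computed in expected time $O_{\varepsilon,\gamma}\big((r/\rho)\,\alpha^{-1}\zeta^{-1-\gamma}\big)$.

*Proof.* Apply Theorem 7 with $\varepsilon/4$ and $\gamma/2$, and let $U$ be the scale. Let $\hat z$ be $U$ times the fraction of heads in $\lceil48U/(\varepsilon^2\zeta\rho)\rceil$ flips at $v$. Its variance is at most $\varepsilon^2\zeta\rho Z(v)/48$. By Chebyshev's inequality, $|\hat z-Z(v)|\le\frac\varepsilon4(Z(v)+\zeta\rho)$ with probability at least $11/12$. Together with the bounds on $Z$, this implies (1). ∎

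**Proof of Theorem 1.** Let $r=\sqrt{\alpha\zeta\rho}$. If $r<2\rho$, or if $1/\rho$ is the smaller term in the bound, solve the problem exactly with $O(1/\rho)$ queries.

Otherwise compute $y=z(r)$ and $f'\le r\mathbb 1$ with $O(1/r)$ queries. By Lemma 4, $z(\lambda)=y+z^{f',\lambda}$ for all $\lambda\le2\rho$. Apply Corollary 8 to $f'$ and add $y_v$ to the result. This satisfies (1), and the number of queries is

$$O_{\varepsilon,\gamma}\Big(\frac1r+\frac{r\,\zeta^{-\gamma}}{\alpha\zeta\rho}\Big)=O_{\varepsilon,\gamma}\Big(\frac{\zeta^{-\gamma}}{\sqrt{\alpha\zeta\rho}}\Big).$$

The bound for testing follows from the reduction in Section 3. ∎

## 7. A lower bound

We use the standard device of hiding one swap of two edges.

**Proof of Theorem 2.** Set

$$n=\big\lfloor\sqrt{T/20000}\big\rfloor\ge4,\qquad q=\min\{\lceil1/\zeta\rceil,\lfloor n^2/16\rfloor\},\qquad n'=\lfloor n/\sqrt q\rfloor.$$

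Then $n'\ge4$ and $n'^2\le\zeta n^2+32$.

The graph $G_0$ consists of a clique $H_0$ on $n$ vertices containing $s$, cliques $H_1,\dots,H_q$ on $n'$ vertices each, and the vertex $v$. For each $j\ge1$, the vertex $v$ is joined to one vertex $o_j\in H_j$. Since $v$ is not connected to $s$, we have $z_v=0$ at every price.

To form $G_1$, choose uniformly an edge $\{u,u'\}$ of $H_0-s$. Independently, choose uniformly an edge $\{t,t'\}$ among those of the graphs $H_j-o_j$. Replace these two edges by $\{u,t\}$ and $\{u',t'\}$. This preserves all degrees and changes four adjacency-list entries.

Each choice has $\Omega(n^2)$ possibilities. An algorithm making $k$ expected queries on $G_0$ therefore reads a changed entry with probability $O(k/n^2)$. So distinguishing $G_0$ from $G_1$ takes $\Omega(n^2)=\Omega(T)$ queries. It remains to prove that $z_v(2\rho)\ge4\zeta\rho$ in $G_1$, since either task then distinguishes the two graphs.

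Let $a=2\alpha/(1+\alpha)\le\min\{1/2,2\alpha\}$. The degree-normalized unregularized PageRank vector $p$ satisfies

$$p=aD^{-1}e_s+(1-a)D^{-1}Ap,\qquad\langle d,p\rangle=1.\tag{11}$$

By symmetry, $p_u=p_{u'}$ and $p_t=p_{t'}$.

The equation at $u$ gives $\sum_{H_0}p_i\le2np_u$. Outside $H_0$, the maximum principle gives $p_i\le p_u$, and the total degree is at most $qn'^2\le n^2$. Hence $p_u\ge1/(3n^2)$.

Let $H_j$ contain $t$, and write $o=o_j$. The equation at $o$ gives $\sum_{H_j}p_i\le3n'p_o$. The equation at $t$ then gives $p_t\le4p_o+p_u/3$. Summing the equations (11) over $H_j$ with weights $d_i$, we obtain

$$6an'^2p_o\ \ge\ \frac a{1-a}\sum_{H_j}d_ip_i\ =\ 2(p_u-p_t)+p_v-p_o\ \ge\ p_u-9p_o.$$

It follows that

$$\frac1{p_o}\le3n^2(9+6an'^2)\le315n^2+36\alpha\zeta n^4\le\frac1{34\rho}.$$

The strategy that never quits shows that $z_o(2\rho)\ge p_o-2\rho\ge32\rho$. Finally, (2) at $v$, together with $q\le2/\zeta$ and $\alpha\le\zeta$, gives

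$$z_v(2\rho)\ge\frac{1-a}{q}\,z_o(2\rho)-2a\rho\ge8\zeta\rho-4\zeta\rho=4\zeta\rho.\qquad∎$$

Since $p\ge z(2\rho)$, the same graphs are hard for unregularized PageRank at the same resolution.

## 8. Variants

**Running time.** Cui, Wei and Yang [CWY26] find a $\xi$-minimizer of the problem with penalty $r$, with failure probability $\delta$, in time $O\big(\frac1{r\sqrt\alpha}\operatorname{polylog}\frac1{\alpha r\xi\delta}\big)$. Their algorithm can replace CDPR.

By strong convexity, it yields $\tilde z$ with $\|\tilde z-z(r)\|_\infty\le\alpha r/8$. As in ASPR, shift down to $y=(\tilde z-\frac{\alpha r}8\mathbb 1)^+$. Then $\operatorname{supp}(y)\subseteq\mathcal S^*(r)$, and $f'$ differs from its exact value by at most $r/2$. Thus $f'\le\frac{3r}2\mathbb 1$, and Lemma 4 applies to all prices up to $r/2$.

Take $r=\alpha^{1/4}\sqrt{\zeta\rho}$, and apply their solver directly to the original problem if $r<4\rho$. The total time is $\widetilde O_{\varepsilon,\gamma}(\alpha^{-3/4}\zeta^{-1/2-\gamma}\rho^{-1/2})$. Setting $\zeta=\alpha$ gives the entry in the table.

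**Seed sets.** Suppose the seed distribution is proportional to degree on a set $R$. Assume that $\operatorname{vol}(R)=\sum_{i\in R}d_i$ is known and that membership in $R$ can be queried. Let $\rho=\theta/\operatorname{vol}(R)$ with $\theta\le1$. Then $f\le(\rho/\theta)\mathbb 1$, so Corollary 8 applies without preprocessing. A coordinate can be tested in time $O_{\varepsilon,\gamma}(\theta^{-1}\alpha^{-2-\gamma})$, whatever the size of the support.

**Gittins indices: proof of Theorem 3.** The value of the game is

$$z_v^{f,\lambda}=\alpha\sup_{\tau\ge0}\mathbb E\sum_{t<\tau}(1-\alpha)^t\big(f(Y_t)-\lambda\big).$$

It is positive exactly when $\nu(v)>\lambda$. This is the fair-charge description of the index [Web92].

Use Corollary 8 with $r=1$ and $\zeta=\alpha$ to run the test, with slack $\varepsilon/2$, at every positive multiple $\lambda\le1$ of $\varepsilon/2$. Repeat each test and take majorities, so that all are correct with probability at least $2/3$. A yes implies $\nu(v)>\lambda$, and a no implies $\nu(v)\le\lambda+\varepsilon/2$. The largest $\lambda$ answered yes, or 0 if there is none, is therefore within $\varepsilon$ of $\nu(v)$.

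For the lower bound, let $q=\lfloor1/\alpha\rfloor$. From $v$, the chain enters one of $q$ disjoint directed paths uniformly. Each path has $q$ states, and its last state is absorbing. In the first instance all rewards are zero. In the second, one uniformly chosen absorbing state has reward 1. Continuing only on its path shows that

$$\nu(v)\ge\frac{(1-\alpha)^q/(q\alpha)}{1+1/(q\alpha)}\ge\frac{(1-\alpha)^q}2\ge\frac18.$$

With $k$ calls an algorithm reaches at most $k/q$ absorbing states. It therefore sees a difference between the instances with probability at most $k/q^2$, and so needs $\Omega(\alpha^{-2})$ calls. ∎

**Limitations.** For fixed $\gamma$, the constants in our upper bounds are doubly exponential in a polynomial of $1/\varepsilon$, so SSPR is not a practical method as it stands. We do not determine the optimal dependence on $\varepsilon$, or whether the factor $\alpha^{-\gamma}$ can be removed. For a single seed, the time bound for testing exceeds the query bound by a factor $\widetilde O(\alpha^{-1/4})$.
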